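\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{A Short Proof of Near-Optimal Video QoE via Bandwidth Sharing under Finite-State Markov Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the online policy of George and Joseph for serving real-time video over networks whose operators share bandwidth, with independent finite-state Markov arrivals. Their main theorem says that the policy meets any strictly feasible delivery and sharing requirements, and attains total Quality of Experience (QoE) within $O(1/V)$ of the optimum, where $V$ is a parameter of the policy. We give a short, self-contained proof that needs only feasibility. It combines weak duality with the one-period drift inequality, and it handles the Markov dependence by exchanging two finite sums. No stationary randomized policy, multi-period frame or renewal cycle is used. The QoE bound holds in expectation, and almost surely wherever the long-run averages exist. One normalization in the original policy has to be corrected: the debt charged per packet must be the required delivery rate divided by the arrival rate. Without this, the QoE and sharing guarantees still hold, but the delivery guarantee can fail.
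\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} packet of real-time video is useful only if it meets its deadline. An operator that is briefly overloaded cannot postpone such traffic, but it can borrow timeslots from another operator and repay them later or in another region. George and Joseph \cite{gj} turned this idea into an online policy. The policy records the deliveries owed to each client and the timeslots owed to each operator, and in every period it weighs these debts against $V$ times the perceived video quality. Theorem~1 of \cite{gj} states that, under Markov arrivals, the policy meets all strictly feasible requirements and loses only $O(1/V)$ in total Quality of Experience (QoE).

The difficulty in proving this is that the debts are correlated with the current arrivals. The usual remedy is to freeze the debts over a frame of several periods. A frame of fixed length leaves a bias proportional to the debts, which may be large. A frame that ends when the arrival chain returns to a given state has no such bias, but its length is random, and the resulting bounds must be converted back to ordinary time.

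We dispense with frames. The score that the policy attains is a function of the arrival state. This function can be large, but it \emph{changes} by a bounded amount in each period. Once a change has been made, it is a fixed bounded function, and the total bias of such a function along the future of a finite Markov chain is bounded. Summing over the changes shows that the Markov dependence costs only a constant per period. A single inequality then gives both the constraints and the QoE bound.

\subsection{Main Contributions}
\begin{enumerate}
\item We prove the theorem of \cite{gj}, with the debt increment corrected as in item 3, from two short lemmas and one drift inequality (see Theorem~\ref{thm:main} and the Appendix). The proof covers all independent, stationary, irreducible finite-state arrival chains, including periodic ones, and all feasible requirements.
\item The constant in the $O(1/V)$ term is explicit. For aperiodic two-state arrivals with a common bound on their correlations, the factor due to Markov dependence is at most linear in the number of clients (see Section~\ref{sec:constant}).
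\item The debt update printed in \cite{gj} treats the delivery requirement as a fraction of packets, while the constraint there treats it as a rate per period. We prove what the printed update guarantees, and show by an example that the two must be reconciled (see Section~\ref{sec:printed}).
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:related} compares our argument with earlier ones. Sections~\ref{sec:model} and~\ref{sec:policy} give the model, the policy and the theorem. Section~\ref{sec:eval} examines the constant and the printed update, and Section~\ref{sec:conclusion} concludes. The Appendix contains the whole proof of the theorem.

\section{Related Work}\label{sec:related}

\textbf{On the original proof:}
The analysis in \cite{gj} builds on the delivery debts of Hou and Kumar \cite{hk} and on Lyapunov optimization \cite{gnt}. It has seven lemmas. They pass through an optimal stationary randomized policy, rate convergence, an $M$-period drift condition and bounds on the time-averaged debts. We need none of these steps.

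\textbf{On Lyapunov optimization under Markov dynamics:}
Frames of fixed length, as in \cite{neelystab}, give a gap of order $\epsilon+T_\epsilon/V$, where $T_\epsilon$ is the time needed to average to accuracy $\epsilon$. The exact order $1/V$ is due to Huang and Neely \cite{hn}, whose work is the closest to ours. We take from \cite{hn} the idea of writing the one-period drift in terms of the dual function, and of using its Lipschitz continuity. Their proof identifies the optimal value by convexification, Carath\'eodory's theorem and strong duality. It then sums the drift over return cycles, using second moments of return times and the expected number of visits per cycle. Finally it converts random horizons to deterministic ones, and treats the initial cycle separately. Our Lemma~\ref{lem:dual} replaces the first of these steps by one inequality, and Lemma~\ref{lem:avg} replaces all the others. The textbook proof \cite[Sec.~4.9]{neelybook} also uses return cycles, together with stationary randomized policies. We claim no novelty for the rate $1/V$ or for the sufficiency of plain feasibility, both of which belong to this theory.

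\textbf{On averaging along a Markov chain:}
That slowly changing functions average correctly along a Markov chain is a classical principle of stochastic approximation, usually proved with Poisson's equation \cite{bmp}. It underlies perturbed Lyapunov functions for wireless scheduling \cite{bk} and the analysis of adaptive Monte Carlo methods \cite{lv}. Biyikoglu and Srikant \cite{bs} recently used it for mirror descent on a compact set, allowing periodic chains. Lemma~\ref{lem:avg} is an elementary form of this principle. Our contribution is the short proof obtained by applying it to the maximized score. The score is Lipschitz in the debts even though the decisions need not be, and the lemma needs no bound on the debts themselves.

\section{System Model}\label{sec:model}

We use the model of \cite{gj}, with a single index $n$ for clients. There are finite sets $\mathcal O$ of operators, $\mathcal R$ of regions and $\mathcal N$ of clients. The clients of operator $i$ in region $r$ form the set $\mathcal N^i_r$. Each period $k=1,2,\dots$ has $T$ timeslots. We write $[\cdot]^+$ for the entrywise positive part and $\|\cdot\|$ for the Euclidean norm.

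\textbf{Packet arrivals:}
Client $n$ receives $A_n(k)\in\{0,1\}$ packets in period $k$. Here $A_n(k)$ is the state, or a function of the state, of a stationary irreducible finite Markov chain $(X_n(k))_{k\ge0}$. The chains of the clients are taken to be mutually independent. We put $X(k)=(X_n(k))_{n\in\mathcal N}$ and $\alpha_n=\E A_n(k)>0$.

\textbf{Resource allocation and QoE:}
Client $n$ is given $\tau_n(k)\ge0$ timeslots, with $\tau_n(k)=0$ if $A_n(k)=0$. Numbers of timeslots may be taken to be integers throughout or real throughout. The client perceives quality $Q_n(\tau_n(k))$. In \cite{gj} the function $Q_n$ is smooth, increasing and concave; we use only its continuity. The total QoE over $K$ periods is
\[
U_K=\frac1K\sum_{k=1}^K u(k),\qquad u(k)=\sum_{n\in\mathcal N}Q_n(\tau_n(k)).
\]

\textbf{Timely delivery requirement:}
Let $b_n(k)=1$ if $A_n(k)=1$ and $Q_n(\tau_n(k))\ge Q_{\min}$, and let $b_n(k)=0$ otherwise. Each client has a required rate $q_n\ge0$, meaning that, as $K\to\infty$,
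\begin{equation}\label{eq:delivery}
\Prob\Big\{\frac1K\sum_{k=1}^K b_n(k)\ge q_n-\xi\Big\}\to1 .
\end{equation}
Here and in \eqref{eq:sharing}, the tolerance $\xi$ ranges over all positive numbers, as it does in \cite[Lemma~6]{gj}.

\subsection{Bandwidth Sharing Model}
In region $r$, operator $j$ makes $S_r^{j\to i}(k)\ge0$ of its timeslots available to operator $i$, where $i=j$ is allowed. For all $i,j,r,k$,
\begin{equation}\label{eq:slots}
\sum_{n\in\mathcal N_r^i}\tau_n(k)\le\sum_{l\in\mathcal O}S_r^{l\to i}(k),
\qquad \sum_{l\in\mathcal O}S_r^{j\to l}(k)\le T .
\end{equation}
The net amount that $i$ borrows from $j$ is
\[
y^{ij}(k)=\sum_{r\in\mathcal R}\big(S_r^{j\to i}(k)-S_r^{i\to j}(k)\big)=-y^{ji}(k).
\]
Each pair of operators has a bound $\zeta^{(i,j)}=\zeta^{(j,i)}\ge0$ and requires
\begin{equation}\label{eq:sharing}
\Prob\Big\{\Big|\frac1K\sum_{k=1}^K y^{ij}(k)\Big|\le\zeta^{(i,j)}+\xi\Big\}\to1 .
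\end{equation}

\subsection{Asymptotically Optimal Policy}
A policy chooses $(\tau(k),S(k))$ in each period. It is \emph{feasible} if it satisfies \eqref{eq:delivery}--\eqref{eq:sharing}, and $(q,\zeta)$ is feasible if such a policy exists. In \cite{gj}, $(q,\zeta)$ is called \emph{strictly feasible} if $(q/\kappa,\kappa\zeta)$ is feasible for some $\kappa\in(0,1)$. This implies feasibility.

The objective is $\lim_K U_K$. This limit need not exist for every policy, and the appendix of \cite{gj} measures performance by the lower limit of the expected averages. We compare with
\[
U^{\rm opt}=\sup_{\text{feasible policies}}\ \limsup_{K\to\infty}\E U_K ,
\]
and we also compare the limits themselves wherever they exist.

\section{Online Joint Allocation and Sharing Policy}\label{sec:policy}

The policy keeps a quality debt $\delta_n(k)$ for each client and a sharing debt $\sigma^{ij}(k)$ for each ordered pair $i\ne j$. Fix $V>0$, and let
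\begin{equation}\label{eq:p}
p_n=q_n/\alpha_n
\end{equation}
be the fraction of the packets of client $n$ that must be delivered. A star marks quantities that result from the decisions of this policy.

\medskip\hrule\smallskip
\centerline{\textbf{Online Joint Allocation and Sharing Policy}}
\smallskip\hrule\smallskip
\noindent All debts start at zero. In period $k$, observe the arrivals and choose $(\tau,S)$, subject to \eqref{eq:slots}, to maximize
\begin{equation}\label{eq:score}
V\sum_n Q_n(\tau_n)+\sum_n\delta_n(k)\,b_n-\sum_{i\ne j}\sigma^{ij}(k)\,y^{ij}.
\end{equation}
Then set
\begin{align}
\delta_n(k+1)&=\big[\delta_n(k)+p_nA_n(k)-b_n^*(k)\big]^+,\label{eq:delta}\\
\sigma^{ij}(k+1)&=\big[\sigma^{ij}(k)+y^{*ij}(k)-\zeta^{(i,j)}\big]^+.\label{eq:sigma}
\end{align}
\hrule\medskip

The maximum exists because the set of decisions is compact and \eqref{eq:score} is upper semicontinuous. Ties may be broken by any rule that does not look into the future.

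As in \cite{gj}, a quality debt changes only when a packet arrives. The one difference is that equation (9) of \cite{gj} has $q_n$ in place of $p_n$. If the $q_n$ in that equation is read as a fraction of packets, the two policies are identical. The literal reading is treated in Section~\ref{sec:printed}.

\subsection{Optimality}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let $(q,\zeta)$ be feasible. There are constants $C$ and $C'$, independent of $V$ and $K$, such that for every $V>0$ the policy \eqref{eq:p}--\eqref{eq:sigma} has the following properties.
\begin{enumerate}
\item[(a)] It satisfies \eqref{eq:delivery}--\eqref{eq:sharing}.
\item[(b)] For every $K\ge1$,
\[
\E U_K^*\ \ge\ U^{\rm opt}-\frac CV-\frac{C'}K .
\]
\item[(c)] If $U_K$ is the QoE of any feasible policy on the same arrivals, then $\lim_K U_K^*\ge\lim_K U_K-C/V$ almost surely on the event that both limits exist.
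\end{enumerate}
\end{theorem}

By (a) and (b), every limit point of $\E U_K^*$ lies between $U^{\rm opt}-C/V$ and $U^{\rm opt}$. These two parts give Theorem~1 of \cite{gj} in the sense used in its appendix. Part (c) covers the reading of the objective as a limit along sample paths.

\section{Performance Evaluation}\label{sec:eval}

The evaluation here is analytical. The proof of Theorem~\ref{thm:main} does not depend on it.

\subsection{Size of the Constant}\label{sec:constant}
The Appendix gives $C=(\Gamma+\frac12)G^2$ and $C'=\Gamma B$. Here $B$ bounds $|u(k)|$, $G$ bounds the norm of the vector of debt increments before truncation, and $\Gamma$ is the smallest constant in \eqref{eq:gamma}. Feasibility forces $p_n\le1$, so one can take
\[
G^2=|\mathcal N|+\sum_{i\ne j}\big(|\mathcal R|\,T+\zeta^{(i,j)}\big)^2 .
\]

Suppose each $A_n$ is a two-state chain whose second eigenvalue $\lambda_n$ satisfies $|\lambda_n|<1$. From either initial state, its law after $m$ steps is within $2|\lambda_n|^m$ of the stationary law in $\ell_1$ distance. This distance is subadditive over independent coordinates. Summing over $m\ge1$ gives
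\[
\Gamma\le2\sum_{n\in\mathcal N}\frac{|\lambda_n|}{1-|\lambda_n|}.
\]
For Bernoulli arrivals, $\Gamma=0$ and the gap is at most $G^2/(2V)$ for every $K$. In \cite[Theorem~2]{hn}, the factor corresponding to $\Gamma+\frac12$ is $1+\E\theta^2/\E\theta$, where $\theta$ is the return time to a reference state. For the joint chain with all $\alpha_n=1/2$, that factor exceeds $\E\theta=2^{|\mathcal N|}$.

\subsection{The Debt Update as Printed}\label{sec:printed}

\begin{proposition}\label{prop:printed}
Let $(q,\zeta)$ be feasible, and use $q_n$ in place of $p_n$ in \eqref{eq:delta}. Then all conclusions of Theorem~\ref{thm:main} hold, except that \eqref{eq:delivery} is guaranteed with $\alpha_nq_n$ in place of $q_n$. With $q_n$ itself, \eqref{eq:delivery} can fail for every $V\ge1$, even under strict feasibility.
\end{proposition}

\begin{proof}
This is the policy of Section~\ref{sec:policy} for the requirements $\alpha_nq_n$. Every policy that is feasible for $q$ is feasible for these weaker requirements, so Theorem~\ref{thm:main} gives the first claim.

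For the second, take one operator, one region, $T=1$ and two clients with Bernoulli arrivals of rates $1/2$ and $9/10$. Let $Q_1(\tau)=\tau$, $Q_2(\tau)=2\tau$, $Q_{\min}=1$ and $q=(2/5,0)$. Giving priority to client 1 shows strict feasibility with $\kappa=4/5$.

Suppose $A_2(k)=1$. Giving the slot to client 2 scores at least $2V$, so $b_1^*(k)=1$ is possible only if $\delta_1(k)\ge V\ge1$. Hence the truncation in the update of $\delta_1$ is inactive in such a period. In any other period it adds at most $1$. Therefore
\[
b_1^*(k)\le\tfrac25A_1(k)+\delta_1(k)-\delta_1(k+1)+1-A_2(k).
\]
Averaging over $k$, the upper limit of the delivery rate of client 1 is almost surely at most $\frac15+\frac1{10}<\frac25$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
With its quality debts normalized by the arrival rates, the policy of George and Joseph meets all feasible requirements and is within $C/V$ of the optimal QoE under independent finite-state Markov arrivals. The proof is the one-period drift argument familiar from i.i.d.\ arrivals, with $G^2/2$ replaced by $(\Gamma+\frac12)G^2$. The video model enters only through the bounds $B$ and $G$, so the argument should be useful for other policies built on virtual queues.

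\onecolumn
\appendix

We use two textbook results \cite{durrett}. The \emph{ergodic theorem} says that, for a finite irreducible Markov chain with stationary law $\pi$ and any initial state, the time average of a function $d$ converges almost surely to $\pi d=\sum_s\pi(s)d(s)$. \emph{L\'evy's theorem}, needed only for part (c), says that $\E[W\mid\mathcal F_m]\to W$ almost surely if $(\mathcal F_m)$ is a filtration and $W$ is bounded and measurable with respect to $\sigma(\bigcup_m\mathcal F_m)$.

\subsection{Notation and simplifications}

For a decision $x=(\tau,S)$ allowed in the arrival state $s$, let $u(x)=\sum_nQ_n(\tau_n)$. Let $g(s,x)$ be the vector with entries $p_nA_n-b_n$ for $n\in\mathcal N$ and $y^{ij}-\zeta^{(i,j)}$ for $i\ne j$. Fix bounds $|u|\le B$ and $\|g\|\le G$. Write $g(k)$ for the value of $g$ in period $k$, and $\bar g_K=\frac1K\sum_{k=1}^Kg(k)$. The time average of $p_nA_n(k)$ tends to $q_n$ by the ergodic theorem. So the requirements \eqref{eq:delivery} and \eqref{eq:sharing} together say exactly that
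\begin{equation}\label{eq:feas}
[\bar g_K]^+\to0\quad\text{in probability.}
\end{equation}

Collect the debts in a vector $Z(k)$, so that $Z(k+1)=[Z(k)+g^*(k)]^+$. For a vector $z\ge0$, define a function of the arrival state by
\[
h_z(s)=\max_x\,\{Vu(x)-z\cdot g(s,x)\},
\]
where $x$ ranges over the decisions allowed in state $s$. For $z=Z(k)$ and $s=X(k)$, the expression in braces differs from \eqref{eq:score} by terms that do not depend on $x$. It is also $G$-Lipschitz in $z$ for each $x$. Hence
\begin{equation}\label{eq:h}
h_{Z(k)}(X(k))=Vu^*(k)-Z(k)\cdot g^*(k),
\qquad
\|h_z-h_{z'}\|_\infty\le G\|z-z'\| .
\end{equation}

The joint chain $X$ can be reducible when several clients are periodic. However, it has a stationary law of full support, so each of its communicating classes is closed. From now on we condition on $X(0)=s_0$. This event has positive probability, so a feasible policy still satisfies \eqref{eq:feas}. The chain stays in the class $\Omega$ of $s_0$, on which it has an irreducible transition matrix $P$ and a stationary law $\pi$. Put
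\[
D=\frac1V\inf_{z\ge0}\pi h_z .
\]
Finally, let $\mathcal F_k$ be generated by $X(0),\dots,X(k)$ and the decisions of the online policy up to period $k$. Then $\mathcal F_k$ determines $Z(k+1)$, and given $\mathcal F_k$ the chain continues from $X(k)$ according to $P$.

\subsection{Intermediate results}

The first lemma says that no feasible policy earns more than $D$.

\begin{lemma}[Weak duality]\label{lem:dual}
If $(q,\zeta)$ is feasible, then $D\ge-B$. Every feasible policy satisfies $\limsup_K\E U_K\le D$, and $\liminf_KU_K\le D$ almost surely.
\end{lemma}

\begin{proof}
Fix $z\ge0$. By the definition of $h_z$,
\[
VU_K\le\frac1K\sum_{k=1}^Kh_z(X(k))+z\cdot[\bar g_K]^+ .
\]
The right side tends to $\pi h_z$ in probability, by the ergodic theorem and \eqref{eq:feas}. Since $z$ is arbitrary and $|U_K|\le B$, it follows that $D\ge-B$ and that $[U_K-D]^+\to0$ in probability. This bounded sequence therefore tends to $0$ in mean, and almost surely along a subsequence.
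\end{proof}

The second lemma bounds the bias of a changing function by the total amount that it changes.

\begin{lemma}[Averaging]\label{lem:avg}
There is a constant $\Gamma$, depending only on $P$, with the following property. Let $\varphi_0=0$, and let $\varphi_1,\varphi_2,\dots$ be random real functions on $\Omega$. Suppose that $\varphi_k$ is determined by $\mathcal F_{k-1}$ and that $\|\varphi_k-\varphi_{k-1}\|_\infty\le\ell_k$ for constants $\ell_k$. Then, for every $K$,
\[
\bigg|\,\E\sum_{k=1}^K\big(\varphi_k(X(k))-\pi\varphi_k\big)\bigg|\le\Gamma\sum_{k=1}^K\ell_k .
\]
\end{lemma}

\begin{proof}
Consider first a fixed function $d$. If $Pv=v$, the states at which $v$ is largest form a closed set, so $v$ is constant. Thus the range of $I-P$ has codimension one. It is contained in $\{w:\pi w=0\}$, so it equals this hyperplane. We can therefore write $d-\pi d=v-Pv$ with $v$ depending linearly on $d$. For some finite $\Gamma$, and all $d$ and $M$, this gives
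\begin{equation}\label{eq:gamma}
\bigg\|\sum_{m=1}^M(P^md-\pi d)\bigg\|_\infty=\big\|Pv-P^{M+1}v\big\|_\infty\le\Gamma\|d\|_\infty ,
\end{equation}
because the middle term is at most $2\|v\|_\infty$.

Now put $d_t=\varphi_t-\varphi_{t-1}$, so that $\varphi_k=d_1+\dots+d_k$. Exchanging the order of summation,
\[
\sum_{k=1}^K\big(\varphi_k(X(k))-\pi\varphi_k\big)=\sum_{t=1}^K\ \sum_{k=t}^K\big(d_t(X(k))-\pi d_t\big).
\]
Given $\mathcal F_{t-1}$, the function $d_t$ is fixed, so the inner sum has conditional mean $\sum_{m=1}^{K-t+1}\big((P^md_t)(X(t-1))-\pi d_t\big)$. By \eqref{eq:gamma}, this is at most $\Gamma\ell_t$ in absolute value.
\end{proof}

There are finitely many classes, so we may use the same $\Gamma$ for all of them.

\subsection{Proof of Theorem \ref{thm:main}}

Let $C=(\Gamma+\frac12)G^2$. For use in part (c), we allow any fixed initial debts $Z(1)=z\ge0$. From $\|Z(k+1)\|\le\|Z(k)+g^*(k)\|$ and \eqref{eq:h},
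\begin{equation}\label{eq:drift}
\tfrac12\|Z(k+1)\|^2-\tfrac12\|Z(k)\|^2\ \le\ \tfrac12G^2+Z(k)\cdot g^*(k)\ =\ \tfrac12G^2+Vu^*(k)-h_{Z(k)}(X(k)).
\end{equation}
Since $\|Z(k+1)-Z(k)\|\le G$, the Lipschitz bound in \eqref{eq:h} lets us apply Lemma~\ref{lem:avg} to $\varphi_k=h_{Z(k)}$, with $\ell_1=VB+G\|z\|$ and $\ell_k=G^2$ for $k\ge2$. Also $\pi\varphi_k\ge VD$, by the definition of $D$. Summing \eqref{eq:drift} over $k=1,\dots,K$ and taking expectations therefore gives
\begin{equation}\label{eq:main}
\tfrac12\E\|Z(K+1)\|^2+VK\big(D-\E U_K^*\big)\ \le\ CK+\Gamma\big(VB+G\|z\|\big)+\tfrac12\|z\|^2 .
\end{equation}
All three parts follow from this inequality.

\smallskip
\emph{(a) Constraints.} Take $z=0$. Since $D-\E U_K^*\ge-2B$, \eqref{eq:main} gives $\E\|Z(K+1)\|^2=O(K)$ for fixed $V$. Summing $g^*(k)\le Z(k+1)-Z(k)$ gives $[\bar g_K^*]^+\le Z(K+1)/K$ entrywise. So $[\bar g_K^*]^+\to0$ in mean square. This holds for each of the finitely many values of $X(0)$, which proves \eqref{eq:feas}. Constraint \eqref{eq:slots} holds by construction.

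\smallskip
\emph{(b) Expected QoE.} Take $z=0$ and drop the first term of \eqref{eq:main} to get $\E U_K^*\ge D-C/V-\Gamma B/K$. Now average over $X(0)$. By Lemma~\ref{lem:dual}, the average of $D$ is at least $U^{\rm opt}$. This proves (b) with $C'=\Gamma B$.

\smallskip
\emph{(c) Sample paths.} Condition on $\mathcal F_m$ and apply \eqref{eq:main} to the periods after $m$, with initial state $X(m)\in\Omega$ and $z=Z(m+1)$. The first $m$ periods do not affect limiting averages, so $\liminf_K\E[U_K^*\mid\mathcal F_m]\ge D-C/V$. Let $W=\limsup_KU_K^*$. Fatou's lemma, applied to $B-U_K^*$, gives $\E[W\mid\mathcal F_m]\ge D-C/V$. Letting $m\to\infty$ and using L\'evy's theorem and then Lemma~\ref{lem:dual}, we obtain, for any feasible policy,
\[
\limsup_{K\to\infty}U_K^*\ \ge\ D-\frac CV\ \ge\ \liminf_{K\to\infty}U_K-\frac CV\qquad\text{almost surely.}
\]
This holds for each value of $X(0)$, and it is the claim wherever both limits exist. \hfill$\blacksquare$

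\end{document}
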